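# Limits to weakening R-regularity in a nonsmooth Newton method for the generalized complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** At a solution of a generalized complementarity problem with $n$ variables and $m$ degenerate indices, R-regularity requires $2^m$ determinants to have the same sign. We study how many of these conditions the Kanzow–Kleinmichel Newton method needs. At a BD-regular solution where no degenerate index has oppositely directed gradients, at least $(7/6)^m$ determinants have the correct sign. For even $m$, we construct a linear problem in which all but $3^{m/2}$ have the wrong sign, although its generalized Jacobian at the solution is nonsingular for every parameter value. We also characterize the values and Jacobians at a solution that guarantee q-superlinear convergence for all continuously differentiable problems sharing them. For this guarantee, all $2^m$ conditions are necessary if $n\ge 2m$. If $n=2m-1$ and $m\ge3$, a quarter of them can fail, and no more.

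**Keywords** Nonsmooth Newton · Generalized complementarity · R-regularity · Principal minors · Lower bounds

**Mathematics Subject Classification (2010)** 90C33 · 65K10 · 65H10

## 1 Introduction

Let $F,G\colon\mathbb R^n\to\mathbb R^n$ be of class $C^1$. The generalized complementarity problem GCP$(F,G)$ asks for a point $x$ such that

$$F_i(x)\ge0,\qquad G_i(x)\ge0,\qquad F_i(x)G_i(x)=0,\qquad i=1,\dots,n. \tag{1}$$

The choice $G(x)=x$ gives the nonlinear complementarity problem, which is called linear when $F$ is affine.

Kanzow and Kleinmichel [2] introduced the complementarity functions

$$\varphi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad \lambda\in(0,4), \tag{2}$$

among which $\varphi_2$ is the Fischer–Burmeister function [3]. They turn (1) into the system $\Phi_\lambda(x)=0$, where $\Phi_{\lambda,i}=\varphi_\lambda(F_i,G_i)$. The merit function $\Psi_\lambda=\frac12\|\Phi_\lambda\|^2$ is continuously differentiable.

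Vivas, Pérez and Arias [1] apply a globalized Newton method to this system. At an R-regular solution $x_*$, they prove that the generalized Jacobian of $\Phi_\lambda$ contains only nonsingular matrices and that convergence is q-superlinear [1, Theorems 1, 6 and 7]. This extends the results of [2, 4, 5] for nonlinear complementarity.

An index $i$ is *degenerate* if $F_i(x_*)=G_i(x_*)=0$. With $m$ degenerate indices, there are $2^m$ ways to select, for every $i$, one of $F_i,G_i$ that vanishes at $x_*$. Each selection has a Jacobian determinant, which we call a *branch determinant*. R-regularity, a form of Robinson's strong regularity [6], requires all of them to be nonzero and of one sign.

This hypothesis is known not to be necessary. BD-regularity suffices for fast local convergence [4, 7]. In the work closest to ours, Izmailov and Kurennoy [8] determined the implications among the usual regularity conditions. In particular, nonsingularity of the Fischer–Burmeister generalized Jacobian does not imply strong regularity. For other residual maps, nonsingularity has been characterized in [9, 10]. As far as we know, the literature does not bound the number of determinant conditions that can be lost, or identify the dimensions in which none can.

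In this paper we treat both questions. Under our hypotheses the limiting Newton matrices determine a sign, and we count the branch determinants having that *correct* sign. For an individual problem we prove the following.

- If $x_*$ is BD-regular for some $\lambda$, and no degenerate index has oppositely directed gradients, then at least $(7/6)^m$ signs are correct (Theorem 1).
- For even $m$, there is a linear problem for which the above conclusions of [1] hold for all $\lambda$, while exactly $3^{m/2}$ signs are correct and all others are strictly wrong (Theorem 4).

Thus exponentially many conditions are needed, but they can be an exponentially small fraction of the total.

R-regularity involves only the values and Jacobians of $F$ and $G$ at $x_*$. Theorem 2 gives the weakest hypothesis of this kind that ensures q-superlinear convergence for all $C^1$ problems. Theorems 3 and 5 then show a sharp threshold.

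- If $n\ge2m$, this hypothesis forces all $2^m$ signs to be correct, whatever the value of $\lambda$.
- If $2\le m\le n<2m$, at least a quarter of the signs can be wrong. For $n=2m-1$ and $m\ge3$, a quarter is the maximum.

Section 2 contains definitions and a counting lemma. Section 3 studies $\Phi_\lambda$ and proves the exponential lower bound. Section 4 treats the algorithm, Section 5 gives the examples, and Section 6 lists what remains open.

## 2 Preliminaries

We first recall two regularity conditions from nonsmooth analysis.

**Definition 1** The B-Jacobian $\partial_B\Phi_\lambda(x)$ is the set of limits of $\Phi_\lambda'(x_k)$ along points of differentiability $x_k\to x$. Its convex hull is the generalized Jacobian $\partial\Phi_\lambda(x)$. A solution $x_*$ is *BD-regular* if all matrices in $\partial_B\Phi_\lambda(x_*)$ are nonsingular, and *CD-regular* if all matrices in $\partial\Phi_\lambda(x_*)$ are.

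Fix a solution $x_*$ whose degenerate indices are $1,\dots,m$, with $m\ge1$. Let $A=F'(x_*)$ and $B=G'(x_*)$ have rows $A_i$ and $B_i$, and put

$$\ell_i(d)=(A_id,\,B_id)\in\mathbb R^2,\qquad i\le m.$$

For $t\in[0,1]^m$, let $H(t)$ be the $n\times n$ matrix with rows

$$H_i(t)=\begin{cases}t_iA_i+(1-t_i)B_i,& i\le m,\\ A_i,& F_i(x_*)=0<G_i(x_*),\\ B_i,& F_i(x_*)>0=G_i(x_*),\end{cases}$$

and let $P(t)=\det H(t)$. Since $P$ is affine in each variable, its value at a point of a face of the cube is a convex combination of its values at the vertices of that face.

**Definition 2** The *branch determinants* are the numbers $P(\xi)$, $\xi\in\{0,1\}^m$. The solution is *coherent* if they are all positive or all negative.

The definition of R-regularity in [1] presupposes that $A$ is nonsingular, and it is then equivalent to coherence. Indeed, let $\alpha=\{i:F_i(x_*)>0\}$. Then $P(\xi)/\det A$ is the principal minor of $BA^{-1}$ indexed by $\alpha\cup\{i\le m:\xi_i=0\}$. These minors have one strict sign exactly when the $\alpha$-block is nonsingular and its Schur complement on the degenerate indices is a P-matrix.

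The next lemma combines two standard tools of coding theory, the Gilbert–Varshamov argument and averaging over a dual code [11]. Estimates of the same type, obtained from moments, appear in [12].

**Lemma 1** *Let $Q$ be a polynomial in $g$ variables, affine in each, of degree at most $D$, with $Q(0)>0$. Then $Q$ is positive at no fewer than $(7/6)^g(5/7)^D$ points of $\{-1,1\}^g$.*

*Proof* Identify $\{-1,1\}^g$ with $\mathbb F_2^g$. Let $Y$ be a maximal subspace having no nonzero vector of Hamming weight at most $D$. Every vector is within distance $D$ of $Y$, since otherwise it could be adjoined to $Y$. Therefore

$$2^g\le|Y|\sum_{j\le D}\binom gj\le|Y|\Big(\frac75\Big)^D\Big(1+\frac57\Big)^g,$$

so $|Y|\ge(7/6)^g(5/7)^D$.

A monomial $\prod_{i\in S}s_i$ has mean zero on every coset of $Y^\perp$ unless the indicator vector of $S$ lies in $Y$. Hence $Q$ has mean $Q(0)$ on each of the $|Y|$ cosets, and each coset contains a point where $Q>0$. □

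## 3 The operator $\Phi_\lambda$

Fix $\lambda\in(0,4)$ and write

$$\mu=2-\sqrt\lambda,\qquad \mu'=2+\sqrt\lambda,\qquad \kappa=2-\lambda/2=\mu\mu'/2.$$

On $\mathbb R^2\setminus\{0\}$, define $u=-\partial\varphi_\lambda/\partial a$, $v=-\partial\varphi_\lambda/\partial b$ and $\tau=u/(u+v)$. The following lemma collects their properties.

**Lemma 2** *The following statements hold.*

1. *$u,v\ge0$, $\ \mu\le u+v\le\mu'$, and $u+v\le4\mu+3\min\{u,v\}$.*
2. *$\tau$ is continuous and constant on open rays, and $\tau-\frac12$ has the sign of $b-a$. Moreover, $\tau=1$ exactly on the ray through $(0,1)$, and $\tau=0$ exactly on the ray through $(1,0)$. On these two rays $u+v=\kappa$.*
3. *We have*
$$\tau a+(1-\tau)b=-\frac{\varphi_\lambda}{u+v},\qquad \tau a-(1-\tau)b=\frac{(1-2\tau)\varphi_\lambda}{\kappa}. \tag{3}$$
4. *Every $\theta\in(0,1)$ is the value of $\tau$ at a point where $\varphi_\lambda<0$, and also at a point where $\varphi_\lambda>0$.*

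*Proof* Let $R$ be the square root in (2) and $\gamma=\lambda/2-1$. Then $u=1-(a+\gamma b)/R$ and $v=1-(b+\gamma a)/R$. Since $R^2-(a+\gamma b)^2=(1-\gamma^2)b^2$, we have $u\ge0$, with equality exactly when $b=0<a$. The statement for $v$ is symmetric. Direct calculation gives

$$(u+v-\kappa)^2=\lambda uv,\qquad u-v=\frac{\kappa(b-a)}R,$$

$$ua+vb=-\varphi_\lambda,\qquad ua-vb=\frac{(a-b)\varphi_\lambda}R.$$

The first identity and $uv\le(u+v)^2/4$ give $\mu\le u+v\le\mu'$. It also gives

$$u+v\le2\mu+2\sqrt{uv}\le2\mu+u/2+2v,$$

that is, $u+v\le4\mu+3v$. By symmetry, $u+v\le4\mu+3u$. Parts 2 and 3 follow from the identities.

For part 4, note that two open arcs of the unit circle join $(1,0)$ to $(0,1)$. The function $\varphi_\lambda$ is negative on one and positive on the other, and $\tau$ passes from $0$ to $1$ along each. □

The next lemma identifies a value of $\tau$ that can be approached on a line, on whichever side of the origin the line lies.

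**Lemma 3** *Let $\theta\in[0,1]$ and $c\ne0$. On each of the lines $\theta a\pm(1-\theta)b=c$, the function $\tau$ takes values arbitrarily close to $\theta$.*

*Proof* Suppose that $\theta=1$, or $\theta=0$, or $\theta=\frac12$ with the minus sign. The line is then parallel to $(0,1)$, $(1,0)$ or $(1,1)$, respectively, and $\tau\to\theta$ in that direction.

In the other cases, take the two points of Lemma 2(4). By (3), the form $\theta a\pm(1-\theta)b$ has opposite signs at them. A positive multiple of one of them lies on the line. □

At a point $x$ where no pair $(F_i(x),G_i(x))$ vanishes,

$$\Phi_\lambda'(x)=-\operatorname{diag}(u_i)F'(x)-\operatorname{diag}(v_i)G'(x), \tag{4}$$

where $u_i,v_i$ are evaluated at the $i$th pair. If a pair vanishes at $x$ and its two gradients are not both zero, then $\Phi_\lambda$ is not differentiable at $x$, because $\varphi_\lambda(z)+\varphi_\lambda(-z)>0$ for $z\neq0$.

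Call an index $i\le m$ *opposite* if $B_i=-cA_i$ for some $c>0$. Such an index pairs each nonzero branch determinant with one of the other sign, so there is no preferred sign. When there is no opposite index, the set

$$\Omega=\{d\in\mathbb R^n:\ \ell_i(d)\ne0\text{ for all }i\le m\}$$

is open and dense. Let $T_0$ be the closure of $\{(\tau(\ell_i(d)))_{i\le m}:d\in\Omega\}$.

**Lemma 4** *Let $x_*$ be BD-regular, with no opposite index. Then $P$ has one strict sign $\omega\in\{-1,1\}$ on $T_0$. Moreover, if $i\le m$ and $A_i,B_i$ are linearly dependent, then $B_i=cA_i$ with $c>0$, and the sign of $P$ does not depend on $t_i$.*

*Proof* For $d\in\Omega$, apply (4) at $x_*+sd$ and let $s\downarrow0$. Since $\partial_B\Phi_\lambda(x_*)$ is closed, it contains, for every $t\in T_0$, a matrix $-\Lambda H(t)$ with $\Lambda$ positive and diagonal. Thus $P$ has no zero on the compact set $T_0$.

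If $A_i=0$, then $B_i\neq0$, and a direction $d\in\Omega$ with $B_id>0$ gives $t_i=1$ and a zero row of $H(t)$. So $A_i\ne0$, and likewise $B_i\neq0$. Dependent rows are therefore positive multiples of each other.

It follows that $P$ is a positive continuous function times a polynomial $\widetilde P$ involving only those $t_i$ for which $\ell_i$ has rank two. Substituting $t_i=\tau(\ell_i(d))$ in $\widetilde P$ gives a function of $d$ that is continuous outside finitely many subspaces of codimension two. This domain is connected, and the function is bounded away from zero on its dense subset $\Omega$. Hence its sign is constant. □

We call $\omega$ the *orientation*. A vertex $\xi$, or its determinant, is *correct* if $\omega P(\xi)>0$, and *wrong* otherwise. We can now prove the main lower bound.

**Theorem 1** *Let $x_*$ be BD-regular for some $\lambda\in(0,4)$, with no opposite index. Then at least $(7/6)^m$ branch determinants are correct.*

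*Proof* Choose a maximal set $K\subseteq\{1,\dots,m\}$ for which the $2|K|$ rows $A_i,B_i$, $i\in K$, are independent. Let $\nu=|K|$ and let $W$ be their span. Let $U$ be the span of all $A_i,B_i$ with $i\le m$. Since some $H(t)$ is nonsingular, $\dim U\ge m$.

By maximality, each pair outside $K$ spans a space of dimension at most one in $U/W$. Choose a set $I$ of indices whose spaces are one-dimensional and have $U/W$ as their direct sum. Then $|I|\ge m-2\nu$. For each $i\in I$ there are $\theta_i\in[0,1]$ and a sign such that

$$w_i:=\theta_iA_i\pm(1-\theta_i)B_i\in W.$$

Let $I_1$ consist of the $i\in I$ having the minus sign and $0<\theta_i<1$, and let $I_2=I\setminus I_1$. Put $g=|I_1|$ and $h=|I_2|$.

Fix $\xi_K\in\{0,1\}^K$. We claim that some $t\in[0,1]^m$ satisfies

$$t_K=\xi_K,\qquad t_i=\theta_i\ \ (i\in I),\qquad \omega P(t)>0. \tag{5}$$

The map $d\mapsto(\ell_i(d))_{i\in K\cup I}$ has rank $2\nu+|I|$. By comparison of dimensions, its range consists of all tuples $z_i=(a_i,b_i)$ satisfying

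$$\theta_ia_i\pm(1-\theta_i)b_i=c_i(z_K),\qquad i\in I,$$

where $c_i$ is the linear form that expresses $w_i$ in the basis of $W$.

Choose $z_K$ with $\tau(z_i)$ close to $\xi_i$ for $i\in K$, and with $c_i(z_K)\ne0$ whenever $w_i\ne0$. For $i\in I$ with $w_i\neq0$, Lemma 3 provides $z_i$ on its line with $\tau(z_i)$ close to $\theta_i$. If $w_i=0$, take any nonzero $z_i$ on its line. A direction realizing this tuple can be perturbed into $\Omega$. Passing to a limit, we obtain a point of $T_0$ with the coordinates required in (5), except possibly where $w_i=0$. By Lemma 4, those coordinates can be reset to $\theta_i$ without changing the sign of $P$. This proves the claim.

For $s\in\mathbb R^{I_1}$, replace each row $i\in I_1$ of $H(t)$ by

$$H_i(t)+s_iw_i=(1+s_i)\theta_iA_i+(1-s_i)(1-\theta_i)B_i,$$

and let $Q(s)$ be $\omega$ times the resulting determinant. Then $Q(0)>0$. The rows indexed by $K\cup I_2$ lie in $W$. Thus the coefficient of $\prod_{i\in S}s_i$ is, up to sign, a determinant with $\nu+h+|S|$ rows in a space of dimension $2\nu$. Consequently $Q$ has degree at most $\nu-h$.

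By Lemma 1, $Q(s)>0$ for at least $(7/6)^g(5/7)^{\nu-h}$ sign vectors $s$. For each of them, $Q(s)$ is a positive multiple of the value of $\omega P$ at a point of the face

$$t_K=\xi_K,\qquad t_i=(1+s_i)/2\quad(i\in I_1).$$

That face therefore has a correct vertex. Different pairs $(\xi_K,s)$ give disjoint faces. Since $g\ge m-2\nu-h$, the number of correct vertices is at least

$$2^\nu\Big(\frac76\Big)^{m-2\nu-h}\Big(\frac57\Big)^{\nu-h}=\Big(\frac76\Big)^m\Big(\frac{360}{343}\Big)^\nu\Big(\frac65\Big)^h\ge\Big(\frac76\Big)^m.\qquad\square$$

## 4 Algorithm and convergence results

We consider the algorithm of [1] with stopping tolerance zero. Its parameters $\lambda\in(0,4)$, $\rho>0$, $p>2$ and $\sigma\in(0,\frac12)$ are arbitrary and fixed.

**Algorithm 1** Given $x_0$, repeat the following steps while $\nabla\Psi_\lambda(x_k)\ne0$.

1. Choose $H_k\in\partial_B\Phi_\lambda(x_k)$ and solve $H_kd_k=-\Phi_\lambda(x_k)$.
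2. If there is no solution, or if $\nabla\Psi_\lambda(x_k)^Td_k>-\rho\|d_k\|^p$, set $d_k=-\nabla\Psi_\lambda(x_k)$.
3. Set $x_{k+1}=x_k+sd_k$, with the largest $s\in\{1,\frac12,\frac14,\dots\}$ such that
$$\Psi_\lambda(x_k+sd_k)\le\Psi_\lambda(x_k)+\sigma s\nabla\Psi_\lambda(x_k)^Td_k.$$

We have $\nabla\Psi_\lambda(x_k)=H_k^T\Phi_\lambda(x_k)$ [1, Theorem 3]. Hence a solution $d_k$ of the Newton equation is accepted with a full step exactly when

$$\|\Phi_\lambda(x_k)\|^2\ge\rho\|d_k\|^p,\qquad \|\Phi_\lambda(x_k+d_k)\|^2\le(1-2\sigma)\|\Phi_\lambda(x_k)\|^2. \tag{6}$$

The following consequence of BD-regularity is standard [4, 7].

**Proposition 1** *If a sequence generated by Algorithm 1 accumulates at a BD-regular solution $x_*$, then it converges to $x_*$ q-superlinearly. The rate is q-quadratic if $F'$ and $G'$ are locally Lipschitz.*

*Proof* The map $\Phi_\lambda$ is semismooth, and strongly semismooth in the second case [1, Theorem 2]. By [7], near $x_*$ the matrices $H_k$ have uniformly bounded inverses, and $\|x_k+d_k-x_*\|$ is $o(\|x_k-x_*\|)$, respectively $O(\|x_k-x_*\|^2)$. Thus $\|\Phi_\lambda(x_k)\|$, $\|d_k\|$ and $\|x_k-x_*\|$ are comparable. So (6) holds from the first iterate sufficiently close to $x_*$ onward. □

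We now make precise which hypotheses could take the place of R-regularity.

**Definition 3** The *data* at $x_*$ are $(F(x_*),G(x_*),A,B)$. They are *admissible* if, for every pair of $C^1$ maps having these data, every sequence generated by Algorithm 1 that accumulates at $x_*$ converges to it q-superlinearly.

For $d\ne0$, define

$$T(d)=\{t\in[0,1]^m:\ t_i=\tau(\ell_i(d))\text{ whenever }\ell_i(d)\ne0\},\qquad T=\bigcup_{d\ne0}T(d).$$

The map $d\mapsto T(d)$ has closed graph on $\mathbb R^n\setminus\{0\}$ and is constant on rays. Hence $T$ is compact and contains $T_0$. It accounts for all limiting Jacobians, whatever the higher-order terms.

**Lemma 5** *If no $\ell_i$ vanishes identically, every matrix in $\partial_B\Phi_\lambda(x_*)$ equals $-\Lambda H(t)$ for some $t\in T$ and some diagonal $\Lambda$ with diagonal entries in $[\mu,\mu']$.*

*Proof* Near $x_*$, no pair $(F_i,G_i)$ vanishes at a point of differentiability, so (4) applies. Along such points $x_k\to x_*$, pass to a subsequence for which $(x_k-x_*)/\|x_k-x_*\|\to d$ and all weights $u_i,v_i$ converge. If $\ell_i(d)\ne0$, then $\tau(F_i(x_k),G_i(x_k))\to\tau(\ell_i(d))$. The claim follows from Lemma 2. □

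The next theorem characterizes admissibility. For necessity we prescribe the iterates and then interpolate the functions, a familiar device in lower bounds for Newton methods (see, for example, [13]).

**Theorem 2** *The data are admissible if and only if $P$ has no zero on $T$.*

*Proof* If $P$ has no zero on $T$, then no $\ell_i$ vanishes identically. Lemma 5 and Proposition 1 give admissibility.

For the converse, let $x_*=0$ and let $\Theta$ be the directional derivative of $\Phi_\lambda$ at $0$. Thus $\Theta_i(d)=\varphi_\lambda(\ell_i(d))$ for $i\le m$, and $\Theta_i(d)=-\kappa H_id$ for $i>m$.

*Realizing a sequence.* Consider points $x_k\ne0$ tending to $0$, and prescribed values

$$a^k=F(0)+Ax_k+o(\|x_k\|),\qquad b^k=G(0)+Bx_k+o(\|x_k\|),$$

with no pair $(a_i^k,b_i^k)$ equal to zero. Let $\Phi^k$ have components $\varphi_\lambda(a_i^k,b_i^k)$. Let $J_k=-\operatorname{diag}(u_i)A-\operatorname{diag}(v_i)B$, with weights evaluated at these pairs. Then

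$$\Phi^k=\Theta(x_k)+o(\|x_k\|),\qquad J_kx_k=\Phi^k+o(\|x_k\|). \tag{7}$$

The second relation follows from $ua+vb=-\varphi_\lambda$ for $i\le m$. For $i>m$, it holds because row $i$ of $J_k$ tends to $-\kappa H_i$.

Put $d_k=x_{k+1}-x_k$, and suppose that, for large $k$,

- (i) $\|x_{k+1}\|\le\|x_k\|/4$;
- (ii) $\|\Phi^k\|^2\ge\rho\|d_k\|^p$ and $\|\Phi^{k+1}\|^2\le(1-2\sigma)\|\Phi^k\|^2$;
- (iii) $J_kx_{k+1}=o(\|x_k\|)$.

We show that Algorithm 1 generates a tail of $\{x_k\}$ for some problem with the given data.

By (7), (i) and (iii), $\Phi^k+J_kd_k=o(\|d_k\|)$. A rank-one correction gives $\widehat J_k=J_k+o(1)$ with $\widehat J_kd_k=-\Phi^k$. Since $d_k$ and $\Phi^k$ are nonzero, the affine space of matrices satisfying this equation has a nonsingular member. Such members are then dense in it, so we may take $\widehat J_k$ nonsingular.

Let $E_k=-\operatorname{diag}(u_i+v_i)^{-1}(\widehat J_k-J_k)$, which tends to zero. Take a smooth function $\chi$, supported in the unit ball and equal to $1$ near $0$, and define

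$$\widehat F(x)=F(0)+Ax+\sum_{k\ge k_0}\chi\Big(\frac{2(x-x_k)}{\|x_k\|}\Big)\big[a^k-F(0)-Ax_k+E_k(x-x_k)\big].$$

Define $\widehat G$ in the same way from $G(0)$, $B$, $b^k$ and the same $E_k$. By (i), the supports are disjoint. The $k$th term is $o(\|x_k\|)$ and its derivative is $o(1)$. Hence $\widehat F,\widehat G$ are $C^1$ and have the given data.

By (4), the residual of this problem at $x_k$ is $\Phi^k$, and its B-Jacobian there is $\{\widehat J_k\}$. The algorithm does not stop, since $\widehat J_k^T\Phi^k\neq0$. By (ii) and (6), it moves from $x_k$ to $x_{k+1}$.

Now suppose that $P(t)=0$ for some $t\in T(d)$ with $\|d\|=1$. Below, $\delta\in(0,\frac14)$ is a sufficiently small constant.

*Case 1: $\Theta(e)=0$ for some unit vector $e$.* Take $x_k=\delta^ke$. For large $k$, the affine values $F(0)+Ax_k$ and $G(0)+Bx_k$ are nonnegative and complementary. Obtain $a^k,b^k$ by subtracting $\delta^k/k$ from all their components. No pair is then zero. By Lemma 2(1), every component of $\Phi^k$ lies between $\mu\delta^k/k$ and $\mu'\delta^k/k$. This gives (ii), because $p>2$ and $\delta$ is small. Also $J_kx_{k+1}=\delta J_kx_k=o(\|x_k\|)$ by (7).

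*Case 2: $\Theta$ vanishes only at $0$.* Choose a unit vector $e$ with $H(t)e=0$. Put $r_j=2^{-2^j}$ and

$$x_{2j}=r_jd,\qquad x_{2j+1}=\delta r_je.$$

Use the affine values, but replace any zero pair with index $i\le m$ by a pair of norm $\|x_k\|^2$ at which $\tau=t_i$. By (7) and the homogeneity of $\Theta$, the ratio $\|\Phi^k\|/\|x_k\|$ eventually lies between two positive constants independent of $\delta$. This gives (ii).

For even $k$, the first $m$ rows of $J_k$ are multiples of those of $H(t)$, and the others tend to multiples of the remaining rows. Thus $J_{2j}e\to0$. For odd $k$, we have $\|x_{k+1}\|=o(\|x_k\|)$. So (iii) holds.

In both cases (i) holds, $x_k\to0$, and $\|x_{k+1}\|=\delta\|x_k\|$ infinitely often. The data are not admissible. □

For admissible data with $n\ge2$, the polynomial $P$ has one sign $\omega$ on all of $T$. Indeed, it has one sign on each connected set $T(d)$. This sign is locally constant in $d$ by the closed graph property, and $\mathbb R^n\setminus\{0\}$ is connected. Since $T_0\subseteq T$, this agrees with the orientation of Section 3.

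The following theorem limits every possible replacement of R-regularity by a condition on the data.

**Theorem 3** *Let $n\ge2$ and $\lambda\in(0,4)$.*

1. *If $n\ge2m$, the data are admissible if and only if $x_*$ is coherent. When $F'(x_*)$ is nonsingular, this means that $x_*$ is R-regular.*
2. *If $n<2m$, admissible data have at least $2^{\lfloor n/2\rfloor}$ correct determinants.*
3. *If $n=2m-1$ and $m\ge3$, admissible data have at most $2^{m-2}$ wrong determinants.*

*Proof* Coherence implies that $P$ has no zero on the cube, and hence implies admissibility. Assume from now on that the data are admissible.

Let $K\subseteq\{1,\dots,m\}$ have $\min\{m,\lfloor n/2\rfloor\}$ elements. Since $2|K|\le n$, the map $d\mapsto(\ell_i(d))_{i\in K}$ either has a nonzero kernel or is bijective. In both cases, every $\xi_K\in\{0,1\}^K$ extends to a point of $T$. Each of the $2^{|K|}$ faces $t_K=\xi_K$ therefore has a correct vertex. This proves parts 1 and 2.

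For part 3, consider $\ell=(\ell_1,\dots,\ell_m)$. If $\ell$ has a nonzero kernel, then $T$ is the whole cube and no vertex is wrong. Otherwise its range is a hyperplane of $\mathbb R^{2m}$, with normal $y=(y_1,\dots,y_m)$, $y_i\in\mathbb R^2$. We use the following observation.

(∗) *If $z_1,\dots,z_m\in\mathbb R^2\setminus\{0\}$, and the products $y_i\cdot z_i$ are neither all positive nor all negative, then $(\tau(z_i))_{i\le m}\in T$.*

Indeed, there are $c_i\ge0$, not all zero, with $\sum c_i\,y_i\cdot z_i=0$. Then $(c_iz_i)_{i\le m}=\ell(d)$ for some $d\ne0$.

Represent a vertex $\xi$ by the vectors $z_i=(1-\xi_i,\xi_i)$. A wrong vertex is not in $T$, so its products $y_i\cdot z_i$ have one strict sign. We may assume that a wrong vertex exists and, replacing $y$ by $-y$ if needed, that its products are positive. Then every $y_i$ has a positive coordinate. Let $Z$ be the set of indices for which both coordinates of $y_i$ are positive.

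If $Z=\emptyset$, one vertex has all products positive and at most one has all products negative. There are at most $2\le2^{m-2}$ wrong vertices.

If $Z\ne\emptyset$, all wrong vertices have positive products, and the vertices with positive products form a face of dimension $|Z|$. The midpoint of each edge of this face lies in $T$: apply (∗) with $z_i=(-1,-1)$ in the direction $i$ of the edge. Thus each such edge has a correct endpoint, and at most $2^{|Z|-1}$ vertices are wrong.

It remains to exclude $|Z|=m$. In that case each $y_i$ is a positive multiple of $(\theta_i,1-\theta_i)$, with $0<\theta_i<1$. The relation $\sum y_i\cdot\ell_i=0$ makes the first $m$ rows of $H(\theta)$ dependent, so $P(\theta)=0$. By Lemma 2(4), choose $z_i$ with $\tau(z_i)=\theta_i$ and $\varphi_\lambda(z_1)<0<\varphi_\lambda(z_2)$. By (3), $y_1\cdot z_1$ and $y_2\cdot z_2$ have opposite signs. Then (∗) gives $\theta\in T$, contradicting Theorem 2. □

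## 5 Examples

In both examples $G$ is the identity and $x_*=0$. The branch determinants are then the principal minors of the degenerate block $M$ of $F'(0)$, including the empty minor $1$. We write $\mathbf 1$ for the vector of ones and $I$ for the identity matrix.

### 5.1 Almost all determinants can be wrong

A direct sum of small blocks with negative minors does not suffice, because two negative factors give a positive product. We couple the blocks through $I-2\mathbf 1\mathbf 1^T$, whose nonempty principal minors are all negative (an N-matrix in the sense of Inada [14]).

**Theorem 4** *Let $n=m=2r$, $\varepsilon=1/(40r)$, and*

$$C=\varepsilon(I-2\mathbf 1\mathbf 1^T)-I\in\mathbb R^{r\times r},\qquad M=I+\begin{pmatrix}C&-C\\ C&-C\end{pmatrix}.$$

*For $F(x)=Mx$ and $G(x)=x$, the solution $0$ has no opposite index. For every $\lambda\in(0,4)$, it is CD-regular with orientation $+1$. Exactly $3^{m/2}$ principal minors of $M$ are positive, and all others are negative.*

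*Proof* Each row of $M$ has a nonzero off-diagonal entry, so no index is opposite.

Put $y_j=t_j-t_{r+j}\in[-1,1]$ and $\delta_j=1-y_j+\varepsilon y_j>0$. Since $H(t)=I+\operatorname{diag}(t)(M-I)$, the identity $\det(I+XY)=\det(I+YX)$ gives

$$P(t)=\det(I+\operatorname{diag}(y)C)=\Big(1-\sum_{j=1}^r\frac{2\varepsilon y_j}{\delta_j}\Big)\prod_{j=1}^r\delta_j. \tag{8}$$

At a vertex, $y_j\in\{1,0,-1\}$, and the corresponding term of the sum is $2$, $0$ or $-2\varepsilon/(2-\varepsilon)$. If no $y_j$ equals $1$, then $P>0$. This happens at exactly $3^r$ vertices. At all others, the first factor of (8) is at most $-1+2\varepsilon r<0$.

Now let $x$ be a point of differentiability of $\Phi_\lambda$, so that (4) applies. By construction,

$$F_j(x)-G_j(x)=F_{r+j}(x)-G_{r+j}(x).$$

By Lemma 2(2), either $\tau\le\frac12$ at the $j$th pair or $\tau\ge\frac12$ at the $(r+j)$th pair. Hence

$$v_j+u_{r+j}\ge\mu/2. \tag{9}$$

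Both (9) and the bounds of Lemma 2(1) are linear inequalities in the weights, so they persist under limits and convex combinations. Every matrix in $\partial\Phi_\lambda(0)$ is therefore of the form $-\operatorname{diag}(u_i+v_i)H(t)$, with $t_i=u_i/(u_i+v_i)$ and weights satisfying these inequalities. One of $v_j,u_{r+j}$ is at least $\mu/4$, so

$$1-y_j=(1-t_j)+t_{r+j}\ge\frac{v_j}{4\mu+3v_j}+\frac{u_{r+j}}{4\mu+3u_{r+j}}\ge\frac1{19}.$$

Thus $y_j/\delta_j\le19$, and the first factor of (8) is at least $1-38\varepsilon r>0$. □

**Remark 1** By Proposition 1, Algorithm 1 has local q-quadratic convergence on this problem for every $\lambda$. Appending components $F_i(x)=1+x_i$, $G_i(x)=x_i$ gives the same conclusions for any $n\ge m$. Hence the quantification over all problems with given data is essential in Theorem 3.

### 5.2 The threshold $n=2m$ is sharp

The second example remains CD-regular under arbitrary higher-order perturbations.

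**Theorem 5** *Let $\lambda\in(0,4)$, $2\le m\le n\le2m-1$ and $k=\max\{n-m,1\}$. There is a linear complementarity problem in $n$ variables having a solution with $m$ degenerate indices such that:*

1. *the solution is CD-regular for every $C^1$ problem with the same data, and these data are admissible with orientation $+1$;*
2. *exactly $2^{m-1}-2^{k-1}$ branch determinants are negative, and all others are positive.*

*Proof* Let $Z=\{1,\dots,k\}$, and let $S$ be the skew-symmetric $m\times m$ matrix with $S_{ij}=\operatorname{sgn}(i-j)$. For $k<j\le m$, put

$$y^j=2m\,e_1+\mathbf 1-m\,e_j.$$

All entries of $y^j$ except the $j$th are positive. Also $(Sy^j)_1=1$, while for $i>1$,

$$(Sy^j)_i=2m+(2i-m-1)-m\operatorname{sgn}(i-j)>0.$$

There are $m-k$ vectors $y^j$. We can therefore choose an $m\times(n-m)$ matrix $L$ with independent columns orthogonal to all of them.

For $\varepsilon>0$, let $M=S+\operatorname{diag}(c)$, where $c_i=\tanh\varepsilon$ for $i\in Z$ and $c_i=-\tanh(m\varepsilon)$ otherwise. On $\mathbb R^m\times\mathbb R^{n-m}$, define

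$$F(x,z)=(Mx+Lz,\ \mathbf 1+z),\qquad G(x,z)=(x,z).$$

*The determinants.* The function $s\mapsto\det(M+s\mathbf 1\mathbf 1^T)$ is affine, and the matrix is triangular for $s=\pm1$. Hence $2\det M=\prod(c_i+1)+\prod(c_i-1)$. The same formula holds for every principal submatrix, so

$$2P(t)=\Big(1+\prod_iR_i(t_i)\Big)\prod_i(1+c_it_i),\qquad R_i(s)=1-\frac{2s}{1+c_is}. \tag{10}$$

On $[0,1]$, the function $R_i$ decreases from $1$ to $-e^{-2\varepsilon}$ if $i\in Z$, and from $1$ to $-e^{2m\varepsilon}$ otherwise. Let $\mathcal N$ be the set of vertices whose support has odd size and is not contained in $Z$. Since $|Z|<m$, formula (10) shows that $P$ is negative on $\mathcal N$ and positive at all other vertices. This proves part 2.

*Where $P$ can be nonpositive.* Suppose that $\varepsilon_l\to0$, $t^l\to\xi$, and $P(t^l)\le0$ for the parameter $\varepsilon_l$. Then $\prod(1-2\xi_i)\le-1$, so $\xi$ is a vertex with support of odd size. If this support were contained in $Z$, then for large $l$ we would have $|R_i(t_i^l)|\le1$ for all $i$, strictly on the support. This contradicts (10). Hence, for small $\varepsilon$, the set $\{P\le0\}$ lies in any prescribed neighborhood of $\mathcal N$.

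*The set $T$ stays away from $\mathcal N$.* We claim that there is $\eta>0$ such that, for all small $\varepsilon$,

$$\|t-\xi\|_1\ge\eta\qquad(t\in T,\ \xi\in\mathcal N). \tag{11}$$

Otherwise, letting $\varepsilon\to0$ gives a vertex $\xi\in\mathcal N$ and a unit vector $(x,z)$ with the following property: for $w=Sx+Lz$, each pair $(w_i,x_i)$ is zero or has $\tau(w_i,x_i)=\xi_i$. By Lemma 2(2), $x\ge0$, $w\ge0$, and $w_j=0$ for some $j>k$. Skew-symmetry and $L^Ty^j=0$ give

$$(y^j)^Tw+(Sy^j)^Tx=0.$$

The signs of $y^j$ and $Sy^j$ force $x=w=0$. Then $Lz=0$, so $z=0$, a contradiction.

*CD-regularity.* Consider any $C^1$ problem with these data. By Lemma 5, each matrix in $\partial\Phi_\lambda(0)$ is a convex combination $-\sum_l\pi_l\Lambda^lH(t^l)$ with $t^l\in T$. It equals $-\bar\Lambda H(\bar t)$, where

$$\bar\Lambda=\sum_l\pi_l\Lambda^l,\qquad \bar t_i=\sum_l\pi_l\Lambda^l_{ii}t_i^l\big/\bar\Lambda_{ii}.$$

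For $\xi\in\mathcal N$, each $\xi_i$ is an endpoint of $[0,1]$. Hence (11) yields

$$\|\bar t-\xi\|_1\ge\frac{\mu}{\mu'}\sum_l\pi_l\|t^l-\xi\|_1\ge\frac{\mu\eta}{\mu'}.$$

For small $\varepsilon$, it follows that $P(\bar t)>0$, and also that $P>0$ on $T$. With Theorem 2, this proves part 1. □

Together with Theorem 3, the example gives the following exact statements.

**Corollary 1** *Let $\lambda\in(0,4)$ and $2\le m\le n$. Admissibility implies coherence if and only if $n\ge2m$. For $n=2m-1$ and $m\ge3$, the largest number of wrong determinants of admissible data is $2^{m-2}$.*

## 6 Conclusions

We have measured how far the regularity hypothesis of [1] can be weakened. Among conditions on the values and Jacobians at a solution that guarantee q-superlinear convergence for all $C^1$ problems, none of its sign conditions can be dropped when at most half of the indices are degenerate. No choice of a fixed $\lambda$ changes this. Beyond that threshold, for $m\geq2$, at least a quarter of them can fail.

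For individual BD-regular solutions without opposite indices, the least possible number of correct determinants is at least $(7/6)^m$ and, for even $m$, at most $(\sqrt3)^m$. We have not determined the optimal base. For admissible data with $n\le2m-2$, Theorems 3 and 5 bound the largest number of wrong determinants, but its exact value remains open.
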